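\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newcommand{\SaS}{S\alpha S}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Unrestricted Information Bottleneck for Stable Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the information bottleneck over all encoders for $X=Y+A$, where $Y$ and $A$ are independent symmetric $\alpha$-stable variables and $0<\alpha<2$. Park, Fahs and Assaad found the best stable linear encoder and proved that it is suboptimal. We show that their closed-form information curve becomes an upper bound for every encoder, at every rate, when its exponent $\alpha$ is replaced by a constant $\kappa_\alpha<\alpha$. This bound is exact to second order at low rates, and $\kappa_\alpha$ is of order $\alpha/\log(4/\alpha)$ throughout $0<\alpha<2$. The worst-case factor lost by stable linear encoders in the bottleneck objective is exactly $\alpha/\kappa_\alpha$. At large rate $R$, the optimal unretained information is asymptotic to an explicit multiple of $e^{-2R}$, against order $e^{-\alpha R}$ for stable linear encoders. Finally, we find the entire optimal curve in the limit $\alpha\to0$.
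\end{abstract}

\section{Introduction}
The information bottleneck (IB) problem~\cite{tishby} asks for a compressed description $T$ of an observation $X$ that remains informative about a second variable $Y$. For a tradeoff parameter $\beta>0$, its value is
\begin{equation}\label{eq:IB}
\mathcal L^*(\beta):=\inf_{p_{T|X}} I(X;T)-\beta I(Y;T),
\end{equation}
where $T\to X\to Y$ is a Markov chain. For jointly Gaussian variables, a linear map followed by Gaussian noise is optimal~\cite{chechik}.

Park, Fahs and Assaad~\cite{pfa} recently considered the heavy-tailed model $X=Y+A$, with $Y$ and $A$ independent and symmetric $\alpha$-stable ($\SaS$). They solved~\eqref{eq:IB} over the stable linear encoders $T=kX+N$, where $N$ is independent $\SaS$ noise, and called this the linear stable information bottleneck (LSIB). They also proved that for $\alpha<2$ and $\beta$ above a critical value, these encoders violate a necessary condition for optimality. That argument gives neither a better encoder nor a lower bound on the loss. Their upper bound on the loss comes from $I(Y;T)\le I(X;Y)$.

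The only other converse we know for this model is linear in the rate. Kamath and Nair~\cite{kn} proved that $I(S_m;T)\le\frac mn I(S_n;T)$ for partial sums of IID variables, $m\le n$ and $T\to S_n\to S_m$. The corresponding results for maximal correlation are in~\cite{dks,bdk}. By infinite divisibility, this inequality already identifies the initial slope of the optimal information curve, and hence the critical value of $\beta$. Stable linear encoders attain that slope, so it does not separate them from optimal ones. This leaves two questions: what can arbitrary encoders achieve, and how much is lost by using stable linear ones?

In this work, we prove a converse that has the same form as the Gaussian solution, holds at all rates, and has the best possible exponent. We determine this exponent up to absolute constants for all $0<\alpha<2$. It follows that the worst-case factor lost by the LSIB in~\eqref{eq:IB} is of order $\log(4/\alpha)$. We also determine the optimal curve asymptotically at large rates, and at all rates as $\alpha\to0$, with an explicit nonlinear encoder in each case.

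Several of our tools come from earlier work. Differentiating entropy twice along a semigroup is the method of Bakry and \'Emery~\cite{be} and Costa~\cite{costa}; see Weber and Zacher~\cite{wz} for jump processes. The classical Bakry--\'Emery inequality fails for stable generators with any finite dimension parameter~\cite{swz}, and our main technical step is an inequality for encoders that takes its place. The form of our large-rate constant and the use of companding come from high-resolution source coding~\cite{lz,lzz}; here the converse must also cover decoders that output an arbitrary density. For small $\alpha$ we use Cressie's exponential limit law~\cite{cressie} and a comparison with erasures in the spirit of~\cite{pw}.

\section{Preliminaries}
\subsection{Information Bottleneck}
Logarithms are natural, and $T$ takes values in any standard Borel space. The optimal information curve is
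\[
\OPT(R):=\sup\{I(Y;T): I(X;T)\le R,\ T\to X\to Y\},
\]
so that $\mathcal L^*(\beta)=\inf_{R\ge0}[R-\beta\,\OPT(R)]$. For $a,b>0$ we put $d(a,b):=a\log(a/b)-a+b$. This function is homogeneous of degree one and satisfies
\begin{equation}\label{eq:d}
(\sqrt a-\sqrt b)^2\le d(a,b)\le (a-b)^2/b.
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ always hide \emph{absolute} constants. We abbreviate $\Lambda:=\log(4/\alpha)$.

\subsection{Symmetric $\alpha$-Stable Laws}
The law $\SaS(\gamma)$ has characteristic function $\xi\mapsto e^{-\gamma^\alpha|\xi|^\alpha}$. Throughout, $0<\alpha<2$. Let $(Z_s)_{s\ge0}$ be the symmetric stable L\'evy process with L\'evy measure
\[
\nu(dy)=\frac\alpha2|y|^{-1-\alpha}\,dy .
\]
With this normalization, $y\mapsto|y|^{-\alpha}$ carries $\nu$ to Lebesgue measure on $(0,\infty)$. Appendix~\ref{app:stable} collects the facts about stable densities that we need.

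\section{Main Results}
\subsection{Additive Stable Noise Model}
Let $X=Y+A$ with $Y\sim\SaS(\gamma_Y)$ and $A\sim\SaS(\gamma_A)$ independent. Then $X\sim\SaS(\gamma_X)$ with $\gamma_X^\alpha=\gamma_Y^\alpha+\gamma_A^\alpha$. We write $\rho=\gamma_Y/\gamma_X$, as in~\cite{pfa}, and
\[
\theta:=\rho^\alpha\in(0,1),\qquad I(X;Y)=\frac1\alpha\log\frac1{1-\theta}.
\]
For every $\tau>0$, the pair $(Y,X)$ is distributed as a constant multiple of $(Z_{\theta\tau},Z_\tau)$. The two pairs therefore have the same information curve. For $\kappa>0$, define
\begin{equation}\label{eq:F}
F_\kappa(R):=-\frac1\kappa\log\left(1-\theta+\theta e^{-\kappa R}\right).
\end{equation}
This function is increasing in $R$ and, by the power mean inequality, nonincreasing in $\kappa$. The LSIB information curve is $F_\alpha$~\cite{pfa}. The Gaussian IB curve for squared correlation $\theta$ is $F_2$.

\subsection{A Converse for All Encoders}
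We describe an encoder with finitely many outputs by the functions $w_t(x)=p_{T|X}(t|x)$. It is \emph{regular} if each $w_t$ is bounded away from zero and has bounded derivatives of all orders. For a regular encoder, let
\begin{align*}
\cE(w)&:=\sum_t\int d\bigl(w_t(y),w_t(0)\bigr)\,\nu(dy),\\
\cQ(w)&:=\sum_t\iint d\Bigl(w_t(y+z),\frac{w_t(y)w_t(z)}{w_t(0)}\Bigr)\,\nu(dy)\,\nu(dz).
\end{align*}
Both are finite, as shown in Lemma~\ref{lem:deriv}. Define a constant that depends only on $\alpha$ by
\begin{equation}\label{eq:kappa}
\kappa_\alpha:=\inf\left\{\cQ(w)/\cE(w)^2: w\text{ regular and nonconstant}\right\}.
\end{equation}

\begin{theorem}[Converse with optimal exponent]\label{th:main}
For all $0<\alpha<2$ and $0<\theta<1$, the following hold.
\begin{enumerate}
\item[(a)] $F_\alpha(R)\le\OPT(R)\le F_{\kappa_\alpha}(R)$ for every $R\ge0$.
\item[(b)] $\OPT(R)=\theta R-\frac12\kappa_\alpha\theta(1-\theta)R^2+o(R^2)$ as $R\to0$.
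\item[(c)] $\kappa_\alpha<\alpha$ and $\kappa_\alpha\asymp\alpha/\log(4/\alpha)$.
\end{enumerate}
\end{theorem}

Since $F_\kappa(R)=\theta R-\frac12\kappa\theta(1-\theta)R^2+O(R^3)$, part (b) shows that the exponent in (a) cannot be increased for any $\theta$. We now prove everything except the upper bounds in (c), which are established in Section~\ref{sec:cost}.

\begin{proof}
Write $\kappa=\kappa_\alpha$. Lemma~\ref{lem:key} in Appendix~\ref{app:lemmas} gives $\cE(w)\lesssim\Lambda+\cQ(w)/\alpha$. Replacing $w$ by $w(x^{1/\alpha}\,\cdot)$ multiplies $\cE$ by $x$ and $\cQ$ by $x^2$. Hence $\cE(w)\lesssim\Lambda/x+x\cQ(w)/\alpha$ for all $x>0$. Minimizing over $x$ yields $\kappa\gtrsim\alpha/\Lambda$.

Next, apply a regular encoder $w$ to $Z_\tau$, and put $\psi(s)=I(Z_s;T)$ for $0\le s\le\tau$. By Lemma~\ref{lem:deriv}, there are regular encoders $w^{s,x}$ such that
\[
\psi''(s)=\E\,\cQ(w^{s,Z_s})\ge\kappa\,\E\bigl[\cE(w^{s,Z_s})^2\bigr]\ge\kappa\bigl(\E\,\cE(w^{s,Z_s})\bigr)^2=\kappa\,\psi'(s)^2 .
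\]
Thus $e^{-\kappa\psi}$ is concave. Since $\psi(0)=0$, we get $e^{-\kappa\psi(\theta\tau)}\ge1-\theta+\theta e^{-\kappa\psi(\tau)}$, that is,
\begin{equation}\label{eq:conv}
I(Y;T)\le F_\kappa\bigl(I(X;T)\bigr).
\end{equation}
Any encoder with finitely many outputs is an almost everywhere limit of regular ones: convolve it with a narrow Gaussian density and mix in a small uniform component. Both mutual informations converge by bounded convergence, so~\eqref{eq:conv} persists. For general $T$, the quantity $I(Y;T)$ is the supremum of $I(Y;T')$ over finite quantizations $T'$ of $T$, and $I(X;T')\le I(X;T)$. This proves the upper bound in (a). The lower bound is attained by the LSIB.

For (b), fix a nonconstant regular $w$ and let $\tau\to0$. By Lemma~\ref{lem:deriv}, $\psi'\to\cE(w)$ and $\psi''\to\cQ(w)$ uniformly on $[0,\tau]$. Therefore
\[
R_\tau:=\psi(\tau)=\tau\cE(w)+o(\tau),\qquad
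\theta R_\tau-\psi(\theta\tau)=\tfrac12\theta(1-\theta)\tau^2\cQ(w)+o(\tau^2).
\]
As $R_\tau$ is continuous in $\tau$, it covers all small rates. It follows that
\[
\limsup_{R\to0}\frac{\theta R-\OPT(R)}{R^2}\le\frac{\theta(1-\theta)}2\,\frac{\cQ(w)}{\cE(w)^2}.
\]
Taking the infimum over $w$ gives one half of (b), and (a) gives the other.
\end{proof}

\subsection{The Information Curve at Large Rates}
Let $\pi_x(y)=p_Y(y)p_A(x-y)/p_X(x)$ be the density of $Y$ given $X=x$. The Fisher information of this family in the parameter $x$ is
\[
J(x):=\mathrm{Var}\left(\frac{p_A'(A)}{p_A(A)}\,\middle|\,X=x\right).
\]

\begin{theorem}[Large-rate solution]\label{th:high}
Let $h_*:=h(X)+\frac12\E\log J(X)$, which is finite. As $R\to\infty$,
\begin{equation}\label{eq:high}
I(X;Y)-\OPT(R)=(1+o(1))\,\frac{e^{2h_*}}{4\pi e}\,e^{-2R}.
\end{equation}
This is attained by $T=g(X)+\sigma N$ for a suitable $\sigma=\sigma(R)$, where $g(x)=\int_0^x\sqrt{J(v)}\,dv$ and $N$ is an independent standard Gaussian variable.
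\end{theorem}

The decay exponent is the Gaussian one for every $\alpha$. In comparison, $I(X;Y)-F_\alpha(R)$ is of order $e^{-\alpha R}$.

\begin{proof}
Constants in this proof may depend on the law of $(X,Y)$. Let $q_t$ be the density of $Y$ given $T=t$. Then
\[
\Delta:=I(X;Y)-I(Y;T)=I(X;Y|T)=\E\,D(\pi_X\|q_T).
\]

\emph{Converse.} Suppose $I(X;T)\le R$. Apply the inequality $D(P\|P_X)\ge\int k\,dP-\log\int e^k\,dP_X$ with $P=P_{X|T=t}$ and
\[
k(x)=\log\frac{\sqrt{J(x)}}{p_X(x)}-\beta D(\pi_x\|q_t).
\]
Averaging over $t$ and using Lemma~\ref{lem:laplace} gives
\[
R\ge h_*-\beta\Delta-\tfrac12\log(2\pi/\beta)-o(1)
\]
as $\beta\to\infty$, uniformly over encoders. The choice $\beta=2\pi e\cdot e^{2(R-h_*)}$ gives $\beta\Delta\ge\frac12-o(1)$, as required.

\emph{Achievability.} We use Property~\ref{pr:post}. Since $J$ is Lipschitz and bounded above and away from zero, $g$ is bi-Lipschitz and
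\[
g(x')-g(x)=\sqrt{J(x)}\,(x'-x)+O(|x'-x|^2).
\]
Taylor expansion of $\log\pi_{x'}$ gives $D(\pi_x\|\pi_{x'})=\frac12J(x)(x'-x)^2+O(|x'-x|^3)$. Both estimates are uniform in $x,x'$. Among densities determined by $T$, the density $q_T$ minimizes the expected divergence. Hence, as $\sigma\to0$,
\[
\Delta\le\E\,D(\pi_X\|\pi_{g^{-1}(T)})=\tfrac12\sigma^2+O(\sigma^3).
\]
The density of $g(X)$ is $\tilde p=(p_X/\sqrt J)\circ g^{-1}$. Its entropy is $h_*$ and its logarithm is Lipschitz, so $h(T)\le-\E\log\tilde p(T)\le h_*+C\sigma$. Thus
\[
I(X;T)\le h_*-\tfrac12\log(2\pi e\sigma^2)+C\sigma.
\]
Choosing a small $\sigma$ that makes the right side equal to $R$ completes the proof.
\end{proof}

\subsection{The Information Curve for Very Heavy Tails}
Let $E_1(s)=\int_s^\infty e^{-v}v^{-1}dv$. We define $\Phi_\theta$ on $[0,\infty)$ parametrically by $\Phi_\theta(r(c))=\iota(c)$, where
\begin{equation}\label{eq:Phi}
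r(c):=\int_0^c e^{s}E_1(s)\,ds,\qquad \iota(c):=\theta\int_0^c e^{\theta s}E_1(s)\,ds,\qquad c\ge0 .
\end{equation}

\begin{theorem}[Solution as $\alpha\to0$]\label{th:small}
For all $0<\alpha<2$, $0<\theta<1$ and $R\ge0$,
\[
\left|\OPT(R)-\frac1\alpha\Phi_\theta(\alpha R)\right|\lesssim\log\frac4{\alpha(1-\theta)} .
\]
In particular, for fixed $\theta$, $\alpha\,\OPT(r/\alpha)\to\Phi_\theta(r)$ uniformly in $r\ge0$ as $\alpha\to0$.
\end{theorem}

\begin{proof}
Let $U_0,V_0$ be independent exponential variables with rates $\theta$ and $1-\theta$. Put $G_0=\min(U_0,V_0)$ and $W=V_0-G_0$. Then $G_0$ is standard exponential, $W$ is independent of $G_0$, and $\Pr(W>s)=\theta e^{-(1-\theta)s}$ for $s\ge0$. Since $\E[1/(G_0+s)]=e^sE_1(s)$,
\begin{equation}\label{eq:prob}
r(c)=\E\log\Bigl(1+\frac c{G_0}\Bigr),\qquad \iota(c)=\E\log\Bigl(1+\frac{\min(W,c)}{G_0}\Bigr).
\end{equation}
Thus $r$ maps $[0,\infty)$ onto itself, and $\iota(\infty)=\E\log(V_0/G_0)=-\log(1-\theta)$. Both terms in the theorem therefore lie in $[0,I(X;Y)]$, which settles the case $\alpha>1$.

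Now let $\alpha\le1$, $\gamma_X=1$ and $R=r(c)/\alpha$. Put
\[
G=|X|^{-\alpha},\qquad U=|Y|^{-\alpha},\qquad V=|A|^{-\alpha}.
\]
Property~\ref{pr:exp} compares these variables with $G_0,U_0,V_0$. All $O(\cdot)$ constants below are absolute.

\emph{Achievability.} Use the quantizer
\[
T=(K,\lfloor X/\delta\rfloor),\qquad K=\lceil\log|X|\rceil,\qquad \delta=(e^{-\alpha K}+c)^{-1/\alpha}.
\]
An integer variable within $O(1/\alpha)$ of a constant in $L^1$ has entropy $O(\Lambda)$. This applies to $K$, because $\alpha K=-\log G+O(\alpha)$. Given $K$, the second coordinate of $T$ takes at most $4e^K/\delta$ values. Hence
\[
\alpha I(X;T)=\alpha H(T)\le\E\log(1+c/G)+O(\alpha\Lambda)=r(c)+O(\alpha\Lambda).
\]
Let $K'=\lceil\log\min(|Y|,|A|+\delta)\rceil$, and let the bit $B$ record which term attains the minimum. Given $(T,K',B)$, the variable $Y$ lies within $e^{K'}$ of a known point, either $0$ or $\delta\lfloor X/\delta\rfloor$. Moreover,
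\[
\alpha K'=-\log\max\{U,\min(V,G+c)\}+O(\alpha).
\]
The main term is Lipschitz in $(\log U,\log V,\log G)$, uniformly in $c$. Thus $H(K',B)=O(\Lambda)$ and $h(Y|T)\le\E K'+O(\Lambda)$. Since $\alpha h(Y)=-\E\log U+O(\alpha\Lambda)$, we obtain
\[
\alpha I(Y;T)\ge\E\log\frac{\max\{U_0,\min(V_0,G_0+c)\}}{U_0}-O(\alpha\Lambda)=\iota(c)-O(\alpha\Lambda).
\]
If the rate exceeds $R$, erase $T$ independently with the probability that reduces the rate to $R$. This multiplies both mutual informations by the same factor, and so lowers $I(Y;T)$ by $O(\Lambda)$.

\emph{Converse.} Let $\lambda=\theta e^{-(1-\theta)c}$ and $\Omega=\{V>U+c\}$. We first show that this event is almost independent of $X$:
\begin{equation}\label{eq:indep}
\E\,|\Pr(\Omega|X)-\lambda|=O(\alpha).
\end{equation}
Given $A=a$, the event is either empty or of the form $\{|Y|>b\}$ with $b\ge|a|$. By unimodality, the function $p_Y(y)1_{\{|y|>b\}}$ has total variation $4p_Y(b)$. Translating it by $a$ therefore changes it in $L^1$ by at most $4bp_Y(b)=O(\alpha)$. So the measures $\Pr(X\in\cdot\,,\Omega)$ and $\Pr(Y\in\cdot\,,\Omega)$ are at total variation distance $O(\alpha)$. The second measure and $\lambda P_X$ are both symmetric, and their images under $|\cdot|^{-\alpha}$ are both within $O(\alpha)$ of
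\[
\theta e^{-\theta u}e^{-(1-\theta)(u+c)}\,du=\lambda e^{-u}\,du.
\]
This proves~\eqref{eq:indep}.

Let $I(X;T)\le R$. Using independent randomness, thin $\Omega$ to an event $\Omega_1$ with $\Pr(\Omega_1|X)=\min\{\lambda,\Pr(\Omega|X)\}$. Then $\Pr(\Omega\setminus\Omega_1)=O(\alpha)$. Conditioning on $\Omega_1$ or its complement does not change the law of $T$ given $(X,Y)$. Hence
\begin{align}
I(Y;T)&\le\log2+\Pr(\Omega_1)I(X;T|\Omega_1)+\Pr(\Omega_1^c)I(X;Y|\Omega_1^c)\nonumber\\
&\le O(1)+\lambda R+\E\Bigl[\log\frac{p_A(A)}{p_X(X)};\Omega_1^c\Bigr].\label{eq:erasure}
\end{align}
The second line uses $I(X;T|\Omega_1)\le\E[D(P_{T|X}\|P_T)\,|\,\Omega_1]$ and $I(X;Y|\Omega_1^c)\le D(P_{XY|\Omega_1^c}\|P_X\otimes P_Y)$.

By Property~\ref{pr:exp}, $\alpha$ times the last term of~\eqref{eq:erasure} equals $\E[\log_+(V/U);\Omega_1^c]+O(\alpha\Lambda)$. Also,
\[
\log_+(V/U)\le\log\frac1{1-\theta}+|\log(\theta U)|+|\log((1-\theta)V)|,
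\]
and the last two variables have uniformly exponential tails. Consequently, replacing $\Omega_1^c$ by $\Omega^c$ costs $O(\alpha\log\frac4{\alpha(1-\theta)})$. By Property~\ref{pr:exp}(i), so does replacing $(U,V)$ by $(U_0,V_0)$. Finally, \eqref{eq:prob} gives
\[
\E[\log_+(V_0/U_0);V_0\le U_0+c]=\E[\log(1+W/G_0);W\le c]=\iota(c)-\lambda r(c).
\]
Substituting into~\eqref{eq:erasure} proves the upper bound.
\end{proof}

\section{The Cost of Stable Linear Encoders}\label{sec:cost}
The encoders of Theorems~\ref{th:high} and~\ref{th:small} give upper bounds on $\kappa_\alpha$.

\begin{proof}[End of the proof of Theorem~\ref{th:main}]
If $\kappa_\alpha\ge\alpha$, then part (a) gives $\OPT=F_\alpha$. This contradicts~\eqref{eq:high}, since $\alpha<2$. Hence $b:=\kappa_\alpha/\alpha<1$, and it remains to show $b\lesssim1/\Lambda$ for small $\alpha$. From~\eqref{eq:Phi} and~\eqref{eq:prob},
\begin{equation}\label{eq:Phi0}
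\theta r(c)-\iota(c)=\theta\int_0^c\bigl(1-e^{-(1-\theta)s}\bigr)r'(s)\,ds\le c\,r(c),\qquad
r(c)\ge\frac1e\int_0^1\log\Bigl(1+\frac cv\Bigr)dv\ge\frac ce\log\frac1c .
\end{equation}
Since $\kappa_\alpha$ does not depend on $\theta$, we may take $\theta=\frac12$. Let $c=\alpha^{1/3}$ and $r=r(c)$, so that $r\le1$ for small $\alpha$. Part (a) and Theorem~\ref{th:small} give
\[
br^2\lesssim\frac1b\log\cosh\frac{br}2=\frac r2-\alpha F_{\kappa_\alpha}(r/\alpha)\le\frac r2-\alpha\,\OPT(r/\alpha)\lesssim cr+\alpha\Lambda .
\]
As $r\gtrsim\alpha^{1/3}\Lambda$, we conclude that $b\lesssim1/\Lambda$.
\end{proof}

Let $\mathcal L_{\rm lin}(\beta)=\min_{R\ge0}[R-\beta F_\alpha(R)]$ be the value of the LSIB, and let $\beta^c=1/\theta$. Both $\mathcal L^*$ and $\mathcal L_{\rm lin}$ vanish for $\beta\le\beta^c$ and are negative for $\beta>\beta^c$. In these terms, \cite[Theorem~2]{pfa} states that $\mathcal L^*/\mathcal L_{\rm lin}>1$ for $\beta>\beta^c$. We can now find the supremum of this ratio.

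\begin{corollary}\label{cor:ratio}
For all $0<\alpha<2$ and $0<\theta<1$,
\[
\sup_{\beta>\beta^c}\frac{\mathcal L^*(\beta)}{\mathcal L_{\rm lin}(\beta)}
=\lim_{\beta\downarrow\beta^c}\frac{\mathcal L^*(\beta)}{\mathcal L_{\rm lin}(\beta)}
=\frac\alpha{\kappa_\alpha}\asymp\log\frac4\alpha .
\]
The common value exceeds $1$ and does not depend on $\theta$.
\end{corollary}

\begin{proof}
Let $m(\beta)=\min_{r\ge0}[r-\beta F_1(r)]$, attained at $r_\beta$. Since $F_\kappa(R)=F_1(\kappa R)/\kappa$, we have $\mathcal L_{\rm lin}=m/\alpha$, and Theorem~\ref{th:main}(a) gives $\mathcal L^*\ge m/\kappa_\alpha$. As $\beta\downarrow\beta^c$,
\[
r_\beta\sim\frac{\beta\theta-1}{1-\theta},\qquad m(\beta)\sim-\frac{(\beta\theta-1)^2}{2(1-\theta)}.
\]
Theorem~\ref{th:main}(b) at $R=r_\beta/\kappa_\alpha$ then gives $\mathcal L^*\le m/\kappa_\alpha+o(|m|)$.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:high} also determine both ends of the relevant information loss $\ell(R)=\OPT(R)-F_\alpha(R)$ defined in~\cite{pfa}:
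\begin{align*}
\ell(R)&\sim\tfrac12(\alpha-\kappa_\alpha)\,\theta(1-\theta)R^2, && R\to0,\\
\ell(R)&=\frac1\alpha\log\Bigl(1+\frac{\theta e^{-\alpha R}}{1-\theta}\Bigr)-(1+o(1))\frac{e^{2h_*}}{4\pi e}\,e^{-2R}, && R\to\infty .
\end{align*}
The first term in the second line is the upper bound of~\cite[Corollary~1]{pfa}, which is thus asymptotically tight.

\begin{remark}
Stable linear encoders are asymptotically optimal in the sense that $F_\alpha(R)/\OPT(R)\to1$ as $R\to\infty$~\cite{pfa}. However, to retain all but $\Delta$ nats of $I(X;Y)$, they need $2/\alpha+o(1)$ times the optimal rate as $\Delta\to0$. Their loss in nats is also unbounded. Indeed, \eqref{eq:Phi0} shows that $\Phi_\theta(r)=\theta r-o(r^2)$, so $\Phi_\theta(r)>F_1(r)$ for small $r>0$. By Theorem~\ref{th:small}, $\sup_R\ell(R)$ is of order $1/\alpha$ as $\alpha\to0$ with $\theta$ fixed.
\end{remark}

\section{Conclusion}
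The optimal information curve of the additive stable model lies between two curves of Gaussian form, with exponents $\alpha$ and $\kappa_\alpha$. The ratio of these exponents is the exact worst-case cost of stable linear encoding, and it is of order $\log(4/\alpha)$. We also solved the unrestricted problem asymptotically at large rates and for very heavy tails. We have not optimized the absolute constants. Closed forms for $\kappa_\alpha$, and for $\OPT(R)$ at fixed $\alpha$ and $R$, remain open.

\appendices
\section{Estimates for $\alpha$-Stable Densities}\label{app:stable}
We use the following standard facts~\cite{zol}. A $\SaS$ density $p$ is smooth and is a scale mixture of centered Gaussian densities, so it is even and strictly decreasing on $[0,\infty)$. The function $(1+|x|)^{1+\alpha}p(x)$ is bounded above and away from zero. The first three derivatives of $\log p$ are bounded (see also~\cite[Proposition~1]{pfa}). For $X\sim\SaS(1)$ and $-1<\Re s<\alpha$,
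\begin{equation}\label{eq:mellin}
\E|X|^s=\frac{2^s\,\Gamma(\frac{1+s}2)\,\Gamma(1-\frac s\alpha)}{\sqrt\pi\,\Gamma(1-\frac s2)} .
\end{equation}

\begin{property}[The posterior family]\label{pr:post}
There are $c,C>0$, depending on the law of $(X,Y)$, such that:
\begin{enumerate}
\item[(i)] $|\partial_x^j\log\pi_x(y)|\le C$ for $j=1,2,3$, and $\pi_x(y)\ge c$ whenever $|y-x|\le1$;
\item[(ii)] $c\le J\le C$ and $|J'|\le C$;
\item[(iii)] $\inf_{|x-x'|\ge\delta}\|\pi_x-\pi_{x'}\|_1>0$ for every $\delta>0$.
\end{enumerate}
\end{property}

\begin{proof}
Part (i) follows from the formula for $\pi_x$ and the facts above. Since $J=\int\pi_x(\partial_x\log\pi_x)^2$, it also bounds $J$ and $J'$. Moreover,
\[
J(x)\ge c\inf_m\int_{-1}^1\Bigl(\frac{p_A'(a)}{p_A(a)}-m\Bigr)^2da>0.
\]
For (iii), we may assume $\delta\le1$ and $p_X(x)\le p_X(x')$. On the interval $|y-x|\le\delta/4$ we have $\pi_x(y)/\pi_{x'}(y)\ge p_A(\delta/4)/p_A(3\delta/4)>1$. This interval has $\pi_x$-mass at least $c\delta/2$.
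\end{proof}

\begin{property}[Exponential approximation]\label{pr:exp}
Let $\alpha\le1$ and $\gamma_X=1$, and use the notation of the proof of Theorem~\ref{th:small}.
\begin{enumerate}
\item[(i)] The variables $\log G$, $\log(\theta U)$ and $\log((1-\theta)V)$ have a common density $\varrho_\alpha$. It satisfies $|\varrho_\alpha(v)-\varrho_0(v)|\lesssim\alpha e^{-|v|/2}$, where $\varrho_0(v)=\exp(v-e^v)$ is the density of $\log G_0$.
\item[(ii)] Under a suitable coupling, $\E\bigl[|\log(U/U_0)|+|\log(V/V_0)|+|\log(G/G_0)|\bigr]\lesssim\alpha$.
\item[(iii)] $|y|p_Y(y)\lesssim\alpha$ and $\E|\alpha\log p_Y(Y)-\log U|\lesssim\alpha\Lambda$. The same holds for $(A,V)$ and $(X,G)$.
\end{enumerate}
\end{property}

\begin{proof}
The three laws in (i) agree by scaling. By~\eqref{eq:mellin},
\[
\E G^z=\Gamma(1+z)\,k(\alpha z),\qquad k(s):=\frac{2^{-s}\Gamma(\frac{1-s}2)}{\sqrt\pi\,\Gamma(1+\frac s2)},
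\]
while $\E G_0^z=\Gamma(1+z)$. Stirling's formula shows that $k$ is bounded on the strip $|\Re s|\le\frac12$. It is analytic there and $k(0)=1$, so $|k(s)-1|\lesssim|s|$ on the strip. Fourier inversion along $\Re z=\pm\frac12$ gives (i).

By (i), the $L^1$ transport distance between $\varrho_\alpha$ and $\varrho_0$ is $O(\alpha)$. Couple $U$ with $U_0$ and $V$ with $V_0$ accordingly, and independently. The variable $\log G-\log\min(U,V)$ is at least $-\alpha\log2$. Its mean is $O(\alpha)$, because both terms have mean $\E\log G_0+O(\alpha)$. Its $L^1$ norm is therefore $O(\alpha)$, which proves (ii).

For (iii), note that $p_Y(y)=\frac\alpha{2|y|}\varrho_\alpha(\log(\theta|y|^{-\alpha}))$. By (i), $\varrho_\alpha(v)\lesssim e^{-|v|/2}$, so $\int\varrho_\alpha|\log\varrho_\alpha|\lesssim1$. The other two cases are identical.
\end{proof}

\section{Technical Lemmas}\label{app:lemmas}
\begin{lemma}[Derivatives of the information]\label{lem:deriv}
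Apply a regular encoder $w$ to $Z_\tau$, and let $\psi(s)=I(Z_s;T)$ and $w^{s,x}(y)=\E\,w(x+y+Z_{\tau-s})$. Then $\psi\in C^2[0,\tau]$ and
\[
\psi'(s)=\E\,\cE(w^{s,Z_s}),\qquad\psi''(s)=\E\,\cQ(w^{s,Z_s}).
\]
As $\tau\to0$, these converge uniformly on $[0,\tau]$ to the finite limits $\cE(w)$ and $\cQ(w)$.
\end{lemma}

\begin{proof}
Every $w^{s,x}$ obeys the same lower bound and derivative bounds as $w$. The function $w_t(y+z)w_t(0)-w_t(y)w_t(z)$ vanishes on both axes. By~\eqref{eq:d}, the integrands of $\cE$ and $\cQ$ are thus at most $C\min(1,y^2)$ and $C\min(1,y^2)\min(1,z^2)$, for $w$ and all $w^{s,x}$, with $C$ depending only on $w$. Dominated convergence then gives the continuity and limit statements, and justifies differentiation under the integrals below.

Let $f$ be a vector of translates of the $w_t$, let $f_s(x)=\E f(x+Z_{\tau-s})$, and let $\Psi$ be smooth on the positive orthant. The generator of $Z$ is $\phi\mapsto\mathrm{p.v.}\int[\phi(\cdot+z)-\phi]\,\nu(dz)$. Dynkin's formula gives
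\begin{equation}\label{eq:dynkin}
\frac d{ds}\E\,\Psi(f_s(Z_s))=\E\int B_\Psi\bigl(f_s(Z_s+z),f_s(Z_s)\bigr)\,\nu(dz),
\end{equation}
where $B_\Psi(a,b)=\Psi(a)-\Psi(b)-\nabla\Psi(b)\cdot(a-b)$.

First take $f=w_t$ and $\Psi(a)=a\log a$. Then $f_s(x)=\Pr(T=t|Z_s=x)$ and $B_\Psi=d$. Summing over $t$ gives the formula for $\psi'$. Next fix $y$, and take $f=(w_t(\cdot+y),w_t)$ and $\Psi=d$. Direct calculation gives
\[
B_d\bigl((a,b),(a_0,b_0)\bigr)=d(a,\,a_0b/b_0).
\]
Integrating~\eqref{eq:dynkin} against $\nu(dy)$ and summing over $t$ gives the formula for $\psi''$.
\end{proof}

\begin{lemma}[Main inequality]\label{lem:key}
For every $0<\alpha<2$ and every regular encoder, $\cE(w)\lesssim\Lambda+\cQ(w)/\alpha$.
\end{lemma}

\begin{proof}
For each output $t$, put $f=w_t/w_t(0)$, $u=\sqrt f$, and
\[
Q=\iint d\bigl(f(y+z),f(y)f(z)\bigr)\,\nu(dy)\,\nu(dz),\qquad\lambda=1+\sqrt Q .
\]
We suppress the index $t$ and write $\langle\cdot\rangle$ for the average over $t$ with weights $w_t(0)$. Then
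\[
\langle f(y)\rangle=1\ \text{ for all }y,\qquad \cE=\Bigl\langle\int d(f,1)\,d\nu\Bigr\rangle,\qquad\cQ=\langle Q\rangle .
\]
Let $\Delta(y,z)=u(y+z)-u(y)u(z)$ and $\eta(y)=\|\Delta(y,\cdot)\|_{L^2(\nu)}$. By~\eqref{eq:d}, $\int\eta^2d\nu\le Q$.

\emph{Step 1: Averages of $f$.} For $a>0$, let $\nu_a(dz)=\frac\alpha2(a+|z|)^{-1-\alpha}dz$ and $\mu(a)=\int f\,d\nu_a$. Then $\nu_a\le\nu$, and $\nu_a$ has mass $a^{-\alpha}$. One of $|y|$ and $|x-y|$ is always at least $|x|/2$, so $\nu_a*\nu_a\le16a^{-\alpha}\nu_a$. The triangle inequality in $L^2(\nu_a\otimes\nu_a)$ gives $\mu(a)\le\sqrt Q+4\sqrt{a^{-\alpha}\mu(a)}$. This proves the first bound below, and the other two follow by comparing densities:
\begin{equation}\label{eq:avg}
\mu(a)\le2\sqrt Q+16a^{-\alpha},\qquad
\int_{|y|>a}f\,d\nu\le8\mu(a),\qquad
\int_{-a}^af\,dy\le\frac{16a^{1+\alpha}}\alpha\,\mu(a).
\end{equation}

\emph{Step 2: A scale below which $f$ is close to $1$.} The function $\mu$ decreases continuously from $\infty$ to $0$. Choose $L$, depending on $t$, with $\mu(L)=\lambda$. Translation by $y$ changes the density of $\nu_L$ by at most a factor $(1+|y|/L)^3$ in either direction. Also,
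\[
\bigl|\,\|u(y+\cdot)\|_{L^2(\nu_L)}-u(y)\sqrt\lambda\,\bigr|\le\eta(y).
\]
It follows that, for every $y$,
\begin{equation}\label{eq:near}
|u(y)-1|\le\bigl[(1+|y|/L)^{3/2}-1\bigr]+\eta(y)/\sqrt\lambda .
\end{equation}
The bracket is at most $2|y|/L$ for $|y|\le L$. In particular, $u+\eta/\sqrt\lambda\ge\frac12$ on $|y|\le L/4$. Squaring this, integrating against $\nu_L$ and using $Q/\lambda\le\lambda$, we get
\begin{equation}\label{eq:L}
\alpha L^{-\alpha}\lesssim\lambda .
\end{equation}
If $|y|\le L$ and $u(y)>4$, then~\eqref{eq:near} gives $u\le4(u-3)\le4\eta/\sqrt\lambda$. Together with~\eqref{eq:avg} for $|y|>L$, this yields
\begin{equation}\label{eq:bad}
\int_{\{u>4\}}f\,d\nu\lesssim\lambda .
\end{equation}

\emph{Step 3: Large values of $f$.} For $x>0$, define a probability measure $k_x$ on $(0,x)$ as follows. If $x\le1$, it is uniform. If $x>1$, it is $\frac2\alpha\nu$ restricted to $(b,x)$, where $b^{-\alpha}=x^{-\alpha}+\alpha$. For $x<0$, define $k_x$ by reflection. In all cases $k_x\le\frac2\alpha\nu$, and for $y$ between $0$ and $x$ the density of $\nu$ is larger at $x-y$ than at $x$. Substitute $x=y+z$ in the definition of $Q$, and use the convexity of $v\mapsto d(a,v^2)$. This gives
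\begin{equation}\label{eq:m}
\int d\bigl(f(x),m(x)\bigr)\,\nu(dx)\le\frac{2Q}\alpha,\qquad m(x):=\Bigl(\int u(y)u(x-y)\,k_x(dy)\Bigr)^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $m(x)\le\int f\,dk_x\cdot\int f(x-y)\,k_x(dy)$. We bound the two factors with~\eqref{eq:avg}. For $0<x\le1$, both are $\lesssim\lambda/\alpha$. For $x>1$, the first is $\lesssim\mu(b)/\alpha\lesssim\lambda/\alpha$, since $b^{-\alpha}\le3$. The second is at most $b^{-1-\alpha}\int_0^xf\,dy\lesssim(x/b)^3\lambda/\alpha$. Negative $x$ is symmetric. Hence, for an absolute constant $C\ge2$,
\[
m(x)\le M(x):=(C\lambda/\alpha)^2e^{3\phi(x)},\qquad\phi(x):=1_{\{|x|>1\}}\,\frac1\alpha\log(1+\alpha|x|^\alpha).
\]
If $f\ge(eM)^2$, then $d(f,m)\ge f\log\frac f{eM}\ge\frac12f\log f$. Therefore, on $\{u>4\}$,
\[
d(f,1)\le f\log f\le2d(f,m)+2f\log(eM).
\]
On $\{u\le4\}$, \eqref{eq:d} gives $d(f,1)\le25(u-1)^2$. Using~\eqref{eq:bad} and~\eqref{eq:m}, we obtain
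\[
\int d(f,1)\,d\nu\lesssim\int(u-1)^2d\nu+\frac Q\alpha+\lambda(\Lambda+\log\lambda)+\int f\phi\,d\nu .
\]
The third term is $\lesssim\Lambda+Q/\alpha$, because $\lambda\log\lambda\lesssim1+Q$, $\sqrt Q\Lambda\le Q/\alpha+\alpha\Lambda^2$ and $\alpha\Lambda^2\lesssim1$. Since $\phi$ does not depend on $t$, the average of the last term is
\[
\int\phi\,d\nu=\frac1\alpha\int_0^1\log\Bigl(1+\frac\alpha v\Bigr)dv\lesssim\Lambda.
\]
It therefore suffices to prove
\begin{equation}\label{eq:H}
\mathcal H:=\Bigl\langle\int(u-1)^2d\nu\Bigr\rangle\lesssim1+\cQ/\alpha .
\end{equation}

\emph{Step 4: Proof of~\eqref{eq:H} for $\alpha\le3/2$.} By~\eqref{eq:avg}, \eqref{eq:near} and~\eqref{eq:L},
\[
\int_{|y|\le L}(u-1)^2d\nu\lesssim\frac{\alpha L^{-\alpha}}{2-\alpha}+\frac Q\lambda\lesssim\lambda,\qquad
\int_{|y|>L}(u-1)^2d\nu\le8\lambda+L^{-\alpha}.
\]
We need only show $\langle L^{-\alpha}\rangle\lesssim1+\cQ/\alpha$. For $\alpha\ge\frac12$ this follows from~\eqref{eq:L}.

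Let $\alpha<\frac12$. Write~\eqref{eq:L} as $L^{-\alpha}\le C_0\lambda/\alpha$, and put $v_0=2C_0/\alpha$. Then $(L^{-\alpha}-v_0)_+\le C_0Q/\alpha$. The set $S=\{y:|y|^{-\alpha}<v_0\}$ has $\nu$-measure $v_0$ and does not depend on $t$, so $\langle\int_S(f-1)\,d\nu\rangle=0$. Splitting this integral at $|y|=L$ gives
\[
\bigl\langle\min(L^{-\alpha},v_0)\bigr\rangle=\Bigl\langle\int_{S\cap\{|y|>L\}}f\,d\nu+\int_{S\cap\{|y|\le L\}}(f-1)\,d\nu\Bigr\rangle .
\]
The first integral is at most $8\lambda$. In the second, use $f-1\le(u-1)^2+4|y|/L+2\eta$, together with
\[
\int_{|y|\le L}\frac{|y|}L\,d\nu=\frac{\alpha L^{-\alpha}}{1-\alpha}\lesssim\lambda,\qquad\int_S\eta\,d\nu\le\sqrt{v_0Q}.
\]
The total is $\lesssim\langle\lambda+\sqrt{Q/\alpha}\rangle\lesssim1+\cQ/\alpha$, as needed.

\emph{Step 5: Proof of~\eqref{eq:H} for $\alpha>3/2$.} Here we must avoid the factor $1/(2-\alpha)$ of Step 4. Let $\varepsilon=2-\alpha$, and let $\cN_s$ be the centered Gaussian law of variance $s$. In this range of $\alpha$,
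\begin{equation}\label{eq:mix}
\nu=c_\alpha\int_0^\infty\cN_s\,s^{-1-\alpha/2}ds\quad\text{with }c_\alpha\asymp1,\qquad
\cN_s\lesssim s^{\alpha/2}\nu_{\sqrt s}\le s^{\alpha/2}\nu .
\end{equation}
Put $n(s)=\|u-1\|_{L^2(\cN_s)}$ and $\chi(s)=\langle n(s)^2\rangle/s$. Since $s\chi(s)=2-2\langle\int u\,d\cN_s\rangle\le2$,
\begin{equation}\label{eq:H2}
\mathcal H\lesssim1+\int_0^1\chi(s)\,s^{\varepsilon/2}\,\frac{ds}s .
\end{equation}

We first show that the exponent $\varepsilon/2$ can be doubled. For $s\le L^2$, \eqref{eq:near} and~\eqref{eq:mix} give $n(s)^2\lesssim s/L^2+s^{\alpha/2}Q/\lambda$. For $s>L^2$, we have $n(s)^2\le1+\int f\,d\cN_s\lesssim1+s^{\alpha/2}\mu(L)$. By~\eqref{eq:L}, $n(s)^2\lesssim\lambda s^{\alpha/2}$ in both cases. With $v=u-1$,
\[
v(y)+v(z)=v(y+z)-v(y)v(z)-\Delta(y,z).
\]
The left side has norm at least $\sqrt2\,n(s)$ in $L^2(\cN_s\otimes\cN_s)$. Therefore
\[
\sqrt2\,n(s)\le n(2s)+n(s)^2+Cs^{\alpha/2}\sqrt Q\le n(2s)+C'\lambda s^{\alpha/2},
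\]
with absolute constants $C,C'$. Divide by $\sqrt{2s}$ and iterate, noting that $(\alpha-1)/2\ge\frac14$. After squaring and averaging over $t$, we find
\[
\chi(2^{-j}s)\lesssim\chi(s)+(1+\cQ)\sqrt s\qquad(0<s\le1,\ j=0,1,2,\dots).
\]
In~\eqref{eq:H2}, write $s=2^{-j}r$ with $\frac12<r\le1$, and compare $\chi(2^{-j}r)$ with $\chi(2^{-\lfloor j/2\rfloor}r)$. Since $2^{-j\varepsilon/2}\le2^{-\lfloor j/2\rfloor\varepsilon}$, summing over $j$ gives
\begin{equation}\label{eq:H3}
\mathcal H\lesssim1+\cQ+\int_0^1\chi(s)\,s^{\varepsilon}\,\frac{ds}s .
\end{equation}

To bound this integral, apply Gaussian integration by parts in both variables:
\[
\iint\Delta(y,z)\frac{yz}{ss'}\,\cN_s(dy)\,\cN_{s'}(dz)=\int u''d\cN_{s+s'}-\int u'd\cN_s\int u'd\cN_{s'} .
\]
The left side is at most $(ss')^{-1/2}\|\Delta\|_{L^2(\cN_s\otimes\cN_{s'})}$ in absolute value. Let $\omega_a(s)=s^{a-1}e^{-s}/\Gamma(a)$ be the gamma density, and integrate the identity against $\omega_{\varepsilon/2}(s)\,\omega_{\varepsilon/2}(s')$. The product on the right becomes a square, and $s+s'$ has density $\omega_\varepsilon$. By the Cauchy--Schwarz inequality and~\eqref{eq:mix},
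\[
-\int_0^\infty\omega_\varepsilon(s)\int u''d\cN_s\,ds\le\frac{\sqrt Q}{c_\alpha}\int_0^\infty\omega_{\varepsilon/2}(s)^2s^{\alpha/2}ds=\frac{2^{-\varepsilon/2}\sqrt Q}{c_\alpha\Gamma(\varepsilon/2)}\lesssim\varepsilon\sqrt Q .
\]
The heat equation gives $(s\chi)'=-\langle\int u''d\cN_s\rangle$. Average over $t$ and integrate by parts; the boundary terms vanish because $\chi$ is bounded for a regular encoder. We get
\[
\int_0^\infty s\chi(s)\,\bigl(-\omega_\varepsilon'(s)\bigr)\,ds\lesssim\varepsilon\sqrt{\cQ}.
\]
Since $\varepsilon<\frac12$, the function $-\omega_\varepsilon'$ is positive, and $-\omega_\varepsilon'(s)\gtrsim\varepsilon s^{\varepsilon-2}$ on $(0,1]$. So the integral in~\eqref{eq:H3} is $\lesssim\sqrt{\cQ}$, which proves~\eqref{eq:H}.
\end{proof}

\begin{lemma}[Uniform Laplace bound]\label{lem:laplace}
As $\beta\to\infty$, uniformly over all probability densities $q$,
\[
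\int\sqrt{J(x)}\,e^{-\beta D(\pi_x\|q)}\,dx\le(1+o(1))\sqrt{2\pi/\beta}.
\]
\end{lemma}

\begin{proof}
Write $\varphi(x)=D(\pi_x\|q)$. Constants below may depend on the law of $(X,Y)$, but not on $q$. By Property~\ref{pr:post}(i), $\pi_x([x-1,x+1])\ge b$ for some $b>0$. Data processing gives $\varphi(x)\ge-b\log q([x-1,x+1])-\log2$, and hence $\int e^{-\varphi/b}dx\le2^{1+1/b}$. For fixed $\eta>0$, the region $\{\varphi>\eta\}$ therefore contributes $O(e^{-(\beta-1/b)\eta})$.

Suppose that $S=\{\varphi\le\eta\}$ is nonempty. By Property~\ref{pr:post}(i) and dominated convergence, $\varphi$ is then finite and twice continuously differentiable everywhere, with
\[
\varphi'=\int(\partial_x\pi_x)\log\frac{\pi_x}q,\qquad\varphi''=J+\int(\partial_x^2\pi_x)\log\frac{\pi_x}q .
\]
We have $\int\pi_x|\log(\pi_x/q)|\le\varphi+\|\pi_x-q\|_1\le\varphi+\sqrt{2\varphi}$ by Pinsker's inequality. Thus
\begin{equation}\label{eq:phi}
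|\varphi'|+|\varphi''-J|\le C(\varphi+\sqrt\varphi).
\end{equation}
Any $x,x'\in S$ satisfy $\|\pi_x-\pi_{x'}\|_1\le2\sqrt{2\eta}$. By Property~\ref{pr:post}(iii), the length of the convex hull $\bar S$ of $S$ tends to zero with $\eta$, uniformly in $q$. Since $|\varphi'|\le2C(1+\varphi)$, Gronwall's inequality shows that $\max_{\bar S}\varphi$ does too.

Let $x_0$ minimize $\varphi$ on $\bar S$. By~\eqref{eq:phi} and Property~\ref{pr:post}(ii), on $\bar S$ we have $J\le(1+\zeta)J(x_0)$ and $\varphi''\ge(1-\zeta)J(x_0)$, where $\zeta\to0$ as $\eta\to0$, uniformly in $q$. Hence $\varphi(x)\ge\frac12(1-\zeta)J(x_0)(x-x_0)^2$ on $\bar S$, and this interval contributes at most
\[
\sqrt{\frac{1+\zeta}{1-\zeta}}\,\sqrt{\frac{2\pi}\beta}.
\]
Let $\beta\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
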